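# A sharp bound for the reduction of a symmetric positive definite matrix to a Stieltjes matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symmetric multisplittings of an s.p.d. (symmetric positive definite) matrix $A$ of order $n$ can be built from a Stieltjes matrix that dominates $A$. Let $\sigma$ be the least relative condition number attainable with a diagonally dominant Stieltjes matrix. Let $\tau$ be the largest factor by which an entrywise normal contraction can increase $x^TAx$. We prove that $\tau\le\sigma\le C\tau^2\log^2(n\kappa(A))$ and that $\sigma\le C\tau^4\log^2n$. The first upper bound is attained, up to a constant factor, by sparse matrices with polynomially bounded condition number, even if all s.p.d. H-matrices are admitted. A second family has $\tau=O((\log\log n)^2)$ and $\sigma\ge\log^2n$. Hence no estimate that is polynomial in $\tau$ can have a smaller power of $\log n$.

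*Keywords:* Multisplitting; Stieltjes matrix; Spectral equivalence; Beurling–Deny criterion

## 1. Introduction

Let

$$Ax=b \tag{1.1}$$

be a linear system with an s.p.d. matrix of order $n\ge2$. The multisplitting method of O'Leary and White [1] is best understood for M-matrices, and White's treatment of the s.p.d. case [2] needs a dissection form. Cao and Liu [3] removed this restriction. They replace $A$ by a Stieltjes matrix $\widehat A$, obtained by diagonally compensated reduction [4], and apply to (1.1) a symmetric multisplitting of $\widehat A$. Their theorems give convergence but do not say how much speed the replacement costs.

The same replacement underlies the M-matrix relatives of algebraic multigrid [5] and fast solvers for finite element systems [6]. When a good Laplacian approximation exists, it can be computed [7]. We ask when it exists and how good it can be.

A *normal contraction* is a 1-Lipschitz function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$. It acts on vectors entrywise. With $e=(1,\dots,1)^T$, and with $\kappa$ denoting the ratio of the extreme eigenvalues, put

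$$\tau(A)=\sup_{\varphi,\ x\ne0}\frac{\varphi(x)^TA\varphi(x)}{x^TAx},\qquad \sigma(A)=\min\{\kappa(S^{-1}A):S\text{ Stieltjes},\ Se\ge0\}. \tag{1.2}$$

Arbitrary Stieltjes matrices are covered by a diagonal scaling. The criterion of Beurling and Deny [8] says that $\sigma=1$ if and only if $\tau=1$. We know of no published estimate of $\sigma$ when $\tau>1$. We prove

$$\tau\le\sigma\le C\tau^2\log^2(n\kappa(A)),\qquad \sigma\le C\tau^4\log^2n. \tag{1.3}$$

Our main point is that both squares in the first bound are necessary. That bound is attained up to a constant by sparse matrices with $\kappa(A)\le n^C$. Moreover, for every $K$ between $C(\log\log n)^2$ and $n^c$, there is such a matrix with $\tau\le K$ and $\sigma\ge cK^2\log^2n/(\log\log n)^3$.

We do not determine the worst growth in $n$ when $\tau$ is bounded by an absolute constant. We also leave open whether $\kappa(A)$ can be deleted from the first bound.

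The upper bound represents a vector-valued contraction by scalar ones. Representations of this kind with unbounded depth are known for Lipschitz networks [9,10]. Here each layer costs a factor $\tau$, and we use two layers. The proof borrows the Poisson representation of Li and El Gamal [11] and the idea of charging scales to volume growth from [12,13]. The lower bound uses multiscale affine approximation in the spirit of Dorronsoro [14], together with Rademacher–Menshov chaining.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $A\preceq S$ if $S-A$ is positive semidefinite, and $\rho$ for the spectral radius. A Stieltjes matrix is an s.p.d. matrix with nonpositive off-diagonal entries. Every s.p.d. H-matrix, in particular every Stieltjes matrix, is a sum of matrices $bb^T$ in which $b$ has at most two nonzero entries [15].

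Diagonal compensation can be far from optimal. Let

$$x^TAx=(x_1-x_2)^2+(x_1-x_2)(x_3-x_4)+(x_3-x_4)^2+\varepsilon|x|^2 .$$

Dropping the cross term gives $\sigma(A)\le3$. A Stieltjes diagonally compensated reduction has $\widehat a_{14},\widehat a_{23}\le-1/2$, and $\widehat Av=Av$ for some $v>0$. For $x=(1,1,-1,-1)^T$ we get $x^T\widehat Ax\ge4$ and $x^TAx=4\varepsilon$. Thus $\kappa(\widehat A^{-1}A)\ge1/\varepsilon$.

Let $X$ have rows $X_1,\dots,X_n$ in a Hilbert space. We always put $X_0=0$ and write

$$\|X\|_A^2=\sum_{i,k}a_{ik}\langle X_i,X_k\rangle .$$

For a map $f$, the array with rows $f(X_i)-f(0)$ is denoted by $f[X]$. We call $Y$ a *contraction of* $X$ if $|Y_i-Y_k|\le|X_i-X_k|$ for $0\le i,k\le n$. For single columns this means $y=\varphi(x)$ with a normal contraction $\varphi$, so that $\|y\|_A^2\le\tau\|x\|_A^2$.

The following lemma is an instance of semidefinite duality.

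**Lemma 1.** *$\sigma(A)$ is the least $\sigma$ such that $\|Y\|_A^2\le\sigma\|X\|_A^2$ whenever $X,Y\in\mathbb R^{n\times n}$ and $Y$ is a contraction of $X$. In particular $\tau(A)\le\sigma(A)$.*

**Proof.** Let $\mathcal C$ be the cone of matrices of the forms $\sum_{0\le i<k\le n}w_{ik}(x_i-x_k)^2$ with $w_{ik}\ge0$. Its definite members are the matrices $S$ in (1.2). If $S\in\mathcal C$ and $A\preceq S\preceq\sigma A$, the inequality follows termwise.

Conversely, assume the inequality and let $\sigma'>\sigma$. Suppose that no $S\in\mathcal C$ makes both $S-A$ and $\sigma'A-S$ positive definite. By separation there are $X,Y$, not both zero, with

$$\operatorname{tr}Y^T(S-A)Y+\operatorname{tr}X^T(\sigma'A-S)X\le0\qquad(S\in\mathcal C).$$

Letting one $w_{ik}$ tend to infinity shows that $Y$ is a contraction of $X$. Taking $S=0$ gives $\sigma'\|X\|_A^2\le\|Y\|_A^2\le\sigma\|X\|_A^2$. Hence $X=Y=0$, a contradiction. Now let $\sigma'\downarrow\sigma$ and use compactness. □

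**Lemma 2.** *Let $f$ be a $\lambda$-Lipschitz map of $\mathbb R^d$ into a Hilbert space, and suppose that $\langle f(x),f(y)\rangle$ depends only on $x-y$. Then $\|f[X]\|_A^2\le2\tau\lambda^2\|X\|_A^2$.*

**Proof.** By Bochner's theorem, $\langle f(x),f(y)\rangle=\int\cos\langle\xi,x-y\rangle\,d\mu(\xi)$ for a finite positive measure $\mu$. The Lipschitz condition and Fatou's lemma give $\int\xi\xi^Td\mu\preceq\lambda^2I$. Therefore

$$\|f[X]\|_A^2=\int\big(\|\cos(X\xi)-e\|_A^2+\|\sin(X\xi)\|_A^2\big)d\mu\le2\tau\int\|X\xi\|_A^2\,d\mu\le2\tau\lambda^2\|X\|_A^2 .\qquad\square$$

The examples need some Gaussian analysis. For functions of a standard Gaussian vector $\xi\in\mathbb R^d$, let $\|f\|$ be the $L^2$ norm and put $\|f\|_*^2=\|f\|^2+\|\nabla f\|^2$. Let $W$ be the space of polynomials of degree at most $R$, where $R\ge1$, and let $\Pi$ be the orthogonal projection onto $W$. Hermite expansion gives

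$$\|f-\mathbb Ef\|\le\|\nabla f\|,\qquad \|\nabla\Pi f\|^2+R\|f-\Pi f\|^2\le\min\{\|\nabla f\|^2,\ R\|f\|^2\}. \tag{2.1}$$

Hypercontractivity gives $\mathbb Ep^4\le9^R\|p\|^4$ for $p\in W$ (cf. [16]).

For a sample $\Xi=(\xi_1,\dots,\xi_N)$ with $N$ even, let $\mathbb E_\Xi$, $\operatorname{Var}_\Xi$ and $\|\cdot\|_\Xi$ refer to the uniform measure on $\Xi$. Define a sign function by $\chi(\xi_i)=(-1)^i$.

**Lemma 3.** *Let $N$ be large, $3^R\dim W\le N^{1/20}$ and $\eta=N^{-1/25}$. With probability at least $1-CN^{-1/20}$, an independent Gaussian sample has the following property. If $p,q\in W$ have norms at most $\lambda$, $\varphi$ is a normal contraction, and $f=\varphi(p)-q$, then*

$$|\mathbb E_\Xi f-\mathbb Ef|+|\mathbb E_\Xi(\chi f)|\le\eta\lambda,\qquad|\mathbb E_\Xi f^2-\mathbb Ef^2|\le\eta\lambda^2 .$$

**Proof.** By scaling, take $\lambda=1$. Put $B=N^{1/10}$, and let $k^2$ be the sum of the squares of an orthonormal basis of $W$. Then $k\ge1$, $|p|\le k$, $|f|\le2k$ and $\mathbb Ek^4\le B$. So $\mathbb E(k^2\mathbf 1_{k>B})\le1/B$. With probability at least $1-B^{-1/2}$, the corresponding sample mean is at most $B^{-1/2}$. The set $\{k>B\}$ then contributes $O(B^{-1/2})$ to each error.

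On $\{k\le B\}$, approximate $p,q$ within $B^{-3}$ in $W$, and approximate $\varphi$ within $B^{-2}$ on $[-B,B]$. This gives a uniform $O(B^{-2})$-net of the functions $f$ with at most $e^{CB^3}$ members. For each member, Hoeffding's inequality bounds the probability of a deviation $1/B$ in any of the three means by $Ce^{-cN/B^6}=Ce^{-cB^4}$. A union bound leaves a total error $O(B^{-1/2})\le\eta$. □

We call such a sample *good*. By subtracting constants we obtain, for $p\in W$ and every 1-Lipschitz $\varphi$,

$$\|\varphi(p)-\Pi\varphi(p)\|_\Xi^2\le\|\varphi(p)-\Pi\varphi(p)\|^2+\eta\|\nabla p\|^2,\qquad|\mathbb E_\Xi(\chi\varphi(p))|^2\le2\eta^2\operatorname{Var}_\Xi p. \tag{2.2}$$

Finally, let $P_tF(u)=\mathbb EF(u+\sqrt t\,g)$, where $g$ is a standard Gaussian variable. Comparing densities gives

$$P_sF\le\sqrt{t/s}\;P_tF\qquad(F\ge0,\ 0<s\le t). \tag{2.3}$$

Fix a 1-Lipschitz $\varphi$ and put $\mu_s=((P_s\varphi)'')^2$. Let $c_k$ be the orthonormal Hermite coefficients of $g\mapsto\varphi'(u+\sqrt t\,g)$. For $0<\theta\le1$ define

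$$\Psi_\theta(u,t)=P_{(1-\theta)t}\big[(P_{\theta t}\varphi')^2\big](u)=\sum_{k\ge0}(1-\theta)^kc_k^2\in[0,1],$$

$$\psi(\theta)=-\partial_\theta\Psi_\theta(u,t)=\sum_{k\ge1}k(1-\theta)^{k-1}c_k^2=t\,P_{(1-\theta)t}\,\mu_{\theta t}(u), \tag{2.4}$$

$$\Gamma(u,t)=\int_0^1\min\{1,\sqrt{R\theta}\}\,\psi(\theta)\,d\theta\le1 .$$

The last identity in (2.4) follows from the heat equation. The Hermite coefficient of order $k+1$ of $\varphi(u+\sqrt t\,g)$ is $c_k\sqrt{t/(k+1)}$. Hence the affine function

$$\alpha_{u,t}(x)=P_t\varphi(u)+P_t\varphi'(u)(x-u)$$

satisfies

$$P_t\big[(\varphi-\alpha_{u,t})^2\big](u)=t\sum_{k\ge1}\frac{c_k^2}{k+1}=t\int_0^1\theta\psi(\theta)\,d\theta\le t\,\Gamma(u,t). \tag{2.5}$$

## 3. Main results

We begin with the upper bounds.

**Lemma 4.** *Let $X,Y\in\mathbb R^{n\times n}$, with $Y$ a contraction of $X$. Let $\Delta>0$ be the diameter of $\{X_0,\dots,X_n\}$, and let $J\ge\log(n+1)$ be an integer. Then there is a map $F$ with*

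$$\|F[X]\|_A\lesssim\tau J\|X\|_A,\qquad|F(X_i)-Y_i|\lesssim\Delta e^{-J}\quad(0\le i\le n).$$

**Proof.** *Step 1: estimates from noisy observations.* Put $t_j=8^{1-j}\Delta^2$ and $M_0=0$. For $1\le j\le J$ let

$$M_j(z)=\sum_{k=0}^n\pi_kY_k,\qquad\pi_k\propto\exp\big(-|z-X_k|^2/(4t_j)\big),\qquad\sum_k\pi_k=1 .$$

For a sequence $(z_1,\dots,z_J)$ put

$$D_j=M_j(z_j)-M_{j-1}(z_{j-1}),\qquad\theta_j=\sum_{l\le j}|D_l|^2/t_l .$$

Let $H=1000J$. With independent $z_j\sim N(x,t_jI)$, define

$$F(x)=\mathbb E\sum_{j=1}^JD_j\mathbf 1_{\theta_j\le H}.$$

Fix $x=X_i$ and a level $j$. Write $z_j=x+\sqrt{t_j}\,g$ and $v_k=(X_k-x)/\sqrt{t_j}$, and put $\rho_j=\sum_k\pi_k|v_k|^2$. Then $|M_j(z_j)-Y_i|^2\le t_j\rho_j$. By Jensen's inequality,

$$e^{\rho_j/16}\le\frac{\sum_k\exp(-3|v_k|^2/16+\langle g,v_k\rangle/2)}{\sum_k\exp(-|v_k|^2/4+\langle g,v_k\rangle/2)} .$$

Let $T_j=\sum_k\exp(-|X_k-x|^2/(2t_j))$, so that $1\le T_j\le n+1$. The numerator has mean $T_{j-1}$. Jensen's inequality with weights $e^{-|v_k|^2/2}/T_j$ shows that the reciprocal of the denominator has mean at most $1/T_j$. By the Cauchy–Schwarz inequality and independence,

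$$\mathbb E\exp\Big(\sum_j\rho_j/32\Big)\le\prod_j(T_{j-1}/T_j)^{1/2}\le\sqrt{n+1}. \tag{3.1}$$

Since $\theta_J\le1+18\sum_j\rho_j$, it follows that $\mathbb P(\theta_J>H)\le e^{-J}$. Also $\mathbb E\rho_J\le16J$. The sum defining $F$ always lies in the convex hull of $Y_0,\dots,Y_n$, and it equals $M_J(z_J)$ when $\theta_J\le H$. Hence

$$|F(X_i)-Y_i|\le\Delta e^{-J}+(16Jt_J)^{1/2}\lesssim\Delta e^{-J}.$$

*Step 2: random cells.* For each $j$ take an independent Poisson process of pairs $(z,T)$ in $\mathbb R^n\times(0,\infty)$ with unit intensity. Give a pair the score $T/\gamma_j(z-x)$ at $x$, where $\gamma_j$ is the density of $N(0,t_jI)$. For fixed $x$, the ordered scores $s_1<s_2<\cdots$ form a Poisson process of rate one. Their marks $z$ are independent $N(x,t_jI)$ vectors, independent of the scores.

Let $z_j(x)$ be the mark of the least score, and put

$$\beta_j(x)=\sqrt{t_j}\log(s_2/s_1),\qquad b_j(x)=\min_{l\le j}\beta_l(x).$$

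The variable $\beta_j(x)$ is exponential with mean $\sqrt{t_j}$. Thus $b_j(x)$ has a mean $m_j\ge\sqrt{t_j}/2$ that does not depend on $x$. It is independent of $(z_1(x),\dots,z_j(x))$.

A *cell* of level $j$ is a sequence $\mathbf c=(z_1,\dots,z_j)$ of marks, one from each of the first $j$ processes. Let $b_{\mathbf c}(x)=b_j(x)$ if $(z_1(x),\dots,z_j(x))=\mathbf c$, and let $b_{\mathbf c}(x)=0$ otherwise.

On a bounded set of $x$, almost surely only finitely many pairs have a score below any given bound. Differences of logarithmic scores are affine in $x$. So each $b_{\mathbf c}$ is continuous and piecewise affine.

At a fixed $x$, the gradient of $\beta_l$ is the difference of the first two marks divided by $\sqrt{t_l}$. The minimizing $l$ depends only on the scores. Hence the derivative of $b_j$ in any unit direction has mean square 2. Integration along a segment gives

$$\mathbb E\sum_{\mathbf c\text{ of level }j}(b_{\mathbf c}(x)-b_{\mathbf c}(y))^2\le2|x-y|^2 .$$

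The law of the construction is translation invariant. Lemma 2, applied to $x\mapsto(b_{\mathbf c}(x))_{\mathbf c}\in L^2(\ell^2)$, yields

$$\mathbb E\sum_{\mathbf c\text{ of level }j}\|b_{\mathbf c}[X]\|_A^2\le4\tau\|X\|_A^2 . \tag{3.2}$$

*Step 3: summation over the levels.* A cell of level $j$ determines the vector $D_{\mathbf c}=D_j$ and the interval $I_{\mathbf c}=(\theta_{j-1},\theta_j]$, whose length is $|D_{\mathbf c}|^2/t_j$. Keep only the cells with $D_{\mathbf c}\ne0$ and $\theta_j\le H$. Put $a_{\mathbf c}=D_{\mathbf c}/(m_j|I_{\mathbf c}|)$. The independence in Step 2 gives

$$F=\int_0^H\mathbb EF_h\,dh,\qquad F_h=\sum_{\mathbf c:\ h\in I_{\mathbf c}}a_{\mathbf c}b_{\mathbf c}.$$

Along one sequence of marks the intervals are disjoint. Therefore at most one term of $F_h$ is nonzero at any point. For nonnegative scalar coefficients such a sum equals $|\sum\pm a_{\mathbf c}b_{\mathbf c}|$, whatever the signs.

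Apply the normal contraction $s\mapsto|s+s_0|-|s_0|$, where $s_0$ is the value of the signed sum at the origin, and average over the signs. Doing this for the positive and negative parts of each coordinate gives

$$\|F_h[X]\|_A^2\le2\tau\sum_{\mathbf c:\ h\in I_{\mathbf c}}|a_{\mathbf c}|^2\|b_{\mathbf c}[X]\|_A^2 .$$

Since $|I_{\mathbf c}||a_{\mathbf c}|^2=t_j/m_j^2\le4$, we conclude from (3.2) that

$$\|F[X]\|_A^2\le H\int_0^H\mathbb E\|F_h[X]\|_A^2\,dh\le32\tau^2HJ\|X\|_A^2 .\qquad\square$$

**Theorem 1.** *For every s.p.d. matrix $A$ of order $n\ge2$,*

$$\tau(A)\le\sigma(A)\le C\tau(A)^2\log^2(n\kappa(A)),\qquad\sigma(A)\le C\tau(A)^4\log^2n .$$

**Proof.** We use Lemma 1. Let $Y$ be a contraction of $X\ne0$. Since $\Delta^2\le4\|X\|_A^2/\lambda_{\min}(A)$, Lemma 4 gives

$$\|Y-F[X]\|_A^2\lesssim n\kappa(A)e^{-2J}\|X\|_A^2 .$$

The choice $J=\lceil\log((n+1)\kappa(A))\rceil$ proves the first upper bound.

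For the second, suppose first that all nonzero distances $|X_i-X_k|$ are at least $\Delta n^{-C}$. For a Gaussian vector $g$, with positive probability the column $x=Xg$ satisfies $\|x\|_A\le2\|X\|_A$ and $|x_i-x_k|\ge|X_i-X_k|/(n+1)^2$ for all $i,k$. Take $J$ to be a large multiple of $\log n$. Then every column of $n(Y-F[X])$ is a contraction of $x$. Hence in this case

$$\|Y\|_A^2\lesssim\tau^2\log^2n\,\|X\|_A^2 . \tag{3.3}$$

In general let $B=8(n+1)^2$. For an integer $k$, modify each column by changing the gaps $s$ between its consecutive values, keeping the value at index 0 equal to zero.

- To form $Y^k$, keep the gaps with $B^k\le s<B^{k+1}$ and close all others.
- To form $X^k$, close the gaps with $s<B^{k-1}$ and replace the others by $\min\{s,B^{k+2}\}$.

Then $Y=\sum_kY^k$, and we use only the finitely many $k$ with $Y^k\ne0$. The replacements of a gap $s$ of $X$ sum to at most $5s$. Averaging $\|\sum_k\pm X^k\|_A^2$ over the signs gives $\sum_k\|X^k\|_A^2\le25\tau\|X\|_A^2$.

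Let $\delta$ denote the difference of two fixed rows. If $\delta Y^k\ne0$, then $|\delta X|\ge B^k$ and

$$|\delta Y^k|\le\min\{|\delta X|,\ n^{3/2}B^{k+1}\},\qquad|\delta X^k|\ge\min\{|\delta X|-n^{3/2}B^{k-1},\ B^{k+2}\}.$$

So $Y^k$ is a contraction of $2X^k$. The nonzero distances in $X^k$ lie between $B^{k-1}$ and $n^{3/2}B^{k+2}$. Thus (3.3) applies to this pair.

For a column $y$ of $Y$, each nonzero $|\delta y^k|$ lies in $[B^k,nB^{k+1}]$. Among the $k$ of one parity, the largest term is at least twice the sum of the others. Hence $|\sum\delta y^k|\le3|\sum\pm\delta y^k|$ within that parity. Averaging over the signs gives $\|Y\|_A^2\le18\tau\sum_k\|Y^k\|_A^2$. Combining the three estimates proves the second bound. □

We now turn to the lower bounds. Let $d$ be large, $N=2\lceil e^{c_1d}\rceil$, $R=\lfloor c_2d\rfloor$ and $\eta=N^{-1/25}$. The constant $c_1$ is small, and $c_2$ is so small that Lemma 3 applies. Choose the following samples:

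- good samples $\Xi$ and $\Omega$ of size $N$;
- samples $\Omega_0,\dots,\Omega_{d-1}$ of size $2d^{25}$ that are good for degree one, and so have error at most $1/d$.

By Lemma 3 and Gaussian concentration, we can also arrange that any two distinct vectors from these samples satisfy

$$\big||\xi|^2-d\big|\le d/100,\qquad|\langle\xi,\xi'\rangle|\le d/100. \tag{3.4}$$

A *configuration* is a set of at most $e^{Cd}$ nodes $\nu$, divided into nonempty levels $0,\dots,L$, where $1\le L\le d$. A node of level $j$ has a centre $z_\nu\in\mathbb R^d$ with $|z_\nu|\lesssim\sqrt d$, and a scale $r_\nu=r_j=2^{-j}$. Its weight $m_\nu$ is the reciprocal of the number of nodes in its level.

The unknowns are indexed by the pairs $(\nu,\xi)$ with $\xi\in\Xi$. Let $X$ have the rows $z_\nu+r_\nu\xi$. We require

$$|X_{\nu,\xi}-X_{\nu',\xi'}|\ge c\sqrt d\,\max\{r_\nu,r_{\nu'}\}\qquad\text{for }(\nu,\xi)\ne(\nu',\xi'). \tag{3.5}$$

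For a vector $w$, let $w_\nu$ be its block at $\nu$, regarded as a function on $\Xi$. Put

$$\mathcal D(w)=R\sum_\nu m_\nu r_\nu^{-2}\min_{p\in W}\|w_\nu-p\|_\Xi^2 .$$

**Lemma 5.** *Let $1\le q\le K\le\eta^{-1/2}$. Let $Q$ be a positive semidefinite form on a configuration, with $Q(e)=0$ and $Q(w)\le e^{Cd}|w|^2$. Suppose that*

$$Q(\varphi(w))\le KQ(w),\qquad\mathcal D(\varphi(w))\lesssim Q(w),\qquad Q(Xa)\le q|a|^2 \tag{3.6}$$

*for all $w$, all $a\in\mathbb R^d$ and all normal contractions $\varphi$. Then there is an s.p.d. matrix $A$, with order and condition number at most $e^{Cd}$ and with at most four nonzero entries per row, such that*

$$\tau(A)\lesssim K,\qquad\kappa(S^{-1}A)\ge cK^2dL/q\quad\text{for every s.p.d. H-matrix }S.$$

**Proof.** Let $n_0$ be the number of unknowns. Define

$$\mathcal V(w)=\sum_\nu m_\nu r_\nu^{-2}\operatorname{Var}_\Xi w_\nu,\qquad\Lambda(w)=\sum_\nu m_\nu r_\nu^{-1}\mathbb E_\Xi(\chi w_\nu),$$

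$$E(w)=Q(w)+\frac{\mathcal V(w)}L+K\mathcal D(w)+\frac{K^2R}{L}\Lambda(w)^2+\frac{|w|^2}{n_0}.$$

Compare $w_\nu$ with its $\|\cdot\|_\Xi$-projection onto $W$, which has no larger variance. By (2.2) and the Cauchy–Schwarz inequality,

$$\Lambda(\varphi(w))^2\lesssim L\big(\mathcal D(w)/R+\eta^2\mathcal V(w)\big).$$

Contractions do not increase $\mathcal V$ or $|w|$, and $K^2\eta^2RL\le1$. So (3.6) gives $E(\varphi(w))\lesssim KE(w)$.

We have $\mathcal D(Xa)=0$, $\mathcal V(Xa)\lesssim L|a|^2$ and $|\Lambda(Xa)|\lesssim L\eta|a|$. Thus the $d$ columns of $X$ have total energy $O(qd)$. Also $E(e)=1$.

Put $y_{\nu,\xi}=c\sqrt d\,r_\nu\chi(\xi)$. For small $c$, (3.5) gives $|y_i-y_k|\le|X_i-X_k|$ for any two unknowns $i,k$. Moreover $\Lambda(y)=c\sqrt d\,(L+1)$, so that $E(y)\ge cK^2RLd$.

Next we make the form sparse. Let $(E_{ik})$ be its matrix. For unknowns $x_{ik}$, $1\le i,k\le n_0$, put

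$$x^TAx=\sum_{i,k}E_{ik}x_{ik}x_{ki}+H\mathcal P(x),\qquad\mathcal P(x)=\sum_i\sum_{k<n_0}(x_{ik}-x_{i,k+1})^2 .$$

Each row of $A$ has at most four nonzero entries. Let $\bar x_i=x_{ii}$. Then $\sum_{i,k}(x_{ik}-\bar x_i)^2\le n_0^2\mathcal P(x)$, and the eigenvalues of $(E_{ik})$ lie in $[e^{-Cd},e^{Cd}]$. Hence, for a suitable $H\le e^{Cd}$, the form $x^TAx$ lies between $1/2$ and $3/2$ times $E(\bar x)+H\mathcal P(x)$. It follows that $\tau(A)\lesssim K$ and $\kappa(A)\le e^{Cd}$. Extend $X,y,e$ by making them independent of the second index. Their energies do not change.

Finally, let $b$ have entries $\alpha,\beta$ in positions $i,k$ and zeros elsewhere. Then

$$|b^Ty|\le|\alpha||X_i-X_k|+|\alpha+\beta||y_k|\le|b^TX|+C\sqrt d\,|b^Te| .$$

So every s.p.d. H-matrix $S$ satisfies $y^TSy\le2\operatorname{tr}X^TSX+Cd\,e^TSe$. If $A\preceq S\preceq sA$, this gives $K^2RLd\lesssim sqd$. Since $R\ge cd$, the lemma follows. □

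Given a large $n$, we take $d=\lfloor c\log n\rfloor$, so that the order of $A$ is at most $n$. We then append a block $\lambda_{\min}(A)I$ to reach order $n$. The conclusions persist, since principal submatrices of H-matrices are H-matrices.

**Theorem 2.** *For every large $n$ there is an s.p.d. matrix $A$ of order $n$, with at most four nonzero entries per row and $\kappa(A)\le n^C$, such that every s.p.d. H-matrix $S$ satisfies*

$$\kappa(S^{-1}A)\ge c\,\tau(A)^2\log^2n .$$

**Proof.** Let $L$ be the largest integer with $4^L\le\eta^{-1/4}$, so that $L\ge cd$. At every level take one node with centre $z$ for each $z\in\Omega$.

Condition (3.5) follows from (3.4). For different centres, take the inner product of the difference with one of the centres. For equal centres, take it with the vector $\xi$ of the coarser point.

Put

$$Q(w)=\min_{u\in\mathbb R,\ a\in\mathbb R^d}\Big(|a|^2+R\sum_\nu m_\nu r_\nu^{-2}\|(w-ue-Xa)_\nu\|_\Xi^2\Big).$$

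Then $Q(e)=0$, $Q(w)\le e^{Cd}|w|^2$ and $Q(Xa)\le|a|^2$. If $(u,a)$ is optimal for $w$, use $(\varphi(u),0)$ for $\varphi(w)$. This gives

$$Q(\varphi(w))\le Cd^24^LQ(w)\le\eta^{-1/2}Q(w).$$

Since $|\varphi(w)-\varphi(ue+Xa)|\le|w-ue-Xa|$ entrywise, the remaining condition in (3.6) reduces to the following claim:

$$\mathcal D(\varphi(Xa))\lesssim1\qquad(|a|=1,\ \varphi\text{ 1-Lipschitz}).$$

To prove it, let

$$G_j(u)=Rr_j^{-2}\big\|(I-\Pi)\varphi(u+r_j\langle a,\xi\rangle)\big\|^2 .$$

For $k\ge R$ we have $\int_0^{1/R}\theta k(1-\theta)^{k-1}d\theta\ge c/k$. So (2.4), with $t=r_j^2$, gives

$$G_j(u)=R\sum_{k\ge R}\frac{c_k^2}{k+1}\lesssim\int_0^{r_j^2/R}\frac{Rs}{r_j^2}\,P_{r_j^2-s}\,\mu_s(u)\,ds .$$

For fixed $s$, the weights $Rs/r_j^2$ that do not exceed one have bounded sum. By (2.3) and (2.4),

$$\sum_jP_1G_j(0)\lesssim\int_0^4P_{4-s}\,\mu_s(0)\,ds\le1 .$$

The function $\sqrt{G_j}$ is bounded by one and is $2^j\sqrt R$-Lipschitz. As $\Omega$ is good, the mean of $G_j(\langle a,z\rangle)$ over $z\in\Omega$ differs from $P_1G_j(0)$ by at most $2^{L+1}\sqrt R\,\eta\le1/L$. The sampling errors in (2.2) add at most $(L+1)R\eta\le1$ in total. This proves the claim.

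Lemma 5, with $q=1$ and $K=\eta^{-1/2}$, completes the proof. □

In this example the bound on $\tau(A)$ is a power of $n$. It therefore does not exclude an estimate such as $\sigma\lesssim\tau^{10}\log n$. To exclude all such estimates, we let the affine function $ue+Xa$ vary from node to node. The next lemma treats a single node.

**Lemma 6.** *Let $\varphi$ be 1-Lipschitz, $p\in W$, and $\ell(\xi)=u+\langle a,\xi\rangle$ with $a\ne0$. Put $t=16|a|^2$ and $f=(\varphi-\alpha_{u,t})(p)$. Then*

$$\|\Pi f\|_*^2+R\|f-\Pi f\|^2\lesssim\|p-\ell\|_*^2+t\,\Gamma(u,t).$$

**Proof.** By translation, scaling and rotation, we may assume that $\ell(\xi)$ is the first coordinate of $\xi$. Write

$$\zeta=p-\ell,\qquad\alpha=\alpha_{0,16},\qquad\Gamma=\Gamma(0,16),\qquad s=1/R .$$

Since $\varphi-\alpha$ is 2-Lipschitz, (2.3) and (2.5) give $\|f\|^2\lesssim\|\zeta\|^2+\Gamma$.

Split $f=(P_s\varphi-\alpha)(p)+(\varphi-P_s\varphi)(p)$, and apply the two bounds of (2.1) to the two terms respectively. We obtain

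$$\|\nabla\Pi f\|^2+R\|f-\Pi f\|^2\lesssim\|\nabla\zeta\|^2+\mathbb EF(p),$$

where

$$F=(P_s\varphi'-\alpha')^2+R(\varphi-P_s\varphi)^2,\qquad0\le F\le5 .$$

Let $\beta=P_4F(0)$. It is enough to show that $\beta\lesssim\Gamma$ and $\mathbb EF(p)\lesssim\beta+\|\zeta\|_*^2$.

By (2.3), the first term of $F$ contributes at most $2\int_{s/16}^1\psi(\theta)\,d\theta$ to $\beta$. For the second, the heat equation and the Cauchy–Schwarz inequality give

$$R(\varphi-P_s\varphi)^2\le\tfrac12\int_0^s\sqrt{Rs'}\,\mu_{s'}\,ds' .$$

Its contribution is therefore at most $4\int_0^{s/16}\sqrt{R\theta}\,\psi(\theta)\,d\theta$. Hence $\beta\lesssim\Gamma$.

Let $\Phi(x)=\int_0^xF$, so that $|\Phi(x)|\lesssim\beta e^{x^2/8}$. It follows that $\|\Phi(p)\mathbf 1_{|\zeta|\le2}\|\lesssim\beta$. Let $\vartheta$ be the piecewise linear cutoff equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $I=\mathbb E[F(p)\vartheta(\zeta)]$. Using $1=\partial_1p-\partial_1\zeta$ and Gaussian integration by parts, we find

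$$\begin{aligned}I&=\mathbb E\big[\Phi(p)\big(\ell\,\vartheta(\zeta)-\vartheta'(\zeta)\partial_1\zeta\big)\big]-\mathbb E\big[F(p)\vartheta(\zeta)\partial_1\zeta\big]\\&\le C\beta(1+\|\nabla\zeta\|)+\sqrt{5I}\,\|\nabla\zeta\| .\end{aligned}$$

Since $\beta\le5$, this yields $I\lesssim\beta+\|\nabla\zeta\|^2$. Finally $\mathbb EF(p)\le I+5\|\zeta\|^2$. □

Now let $L$ be the largest power of two not exceeding $d/\log d$. The nodes of level $j$ are the sequences $\nu=(\omega_0,\dots,\omega_{j-1})$ with $\omega_i\in\Omega_i$. Their centres are

$$z_\nu=\sqrt{12}\sum_{i<j}r_i\omega_i .$$

This tree has at most $e^{Cd}$ nodes. For two points of one node, (3.5) is immediate from (3.4). For two different nodes, let $i$ be the level of their last common ancestor. The difference of the points contains some $\omega\in\Omega_i$ with coefficient $\pm\sqrt{12}\,r_i$. The other coefficients have absolute sum at most $16r_i$. Taking the inner product with $\omega$ gives (3.5).

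A *fit* assigns to each node a polynomial $p_\nu\in W$, a number $u_\nu$ and a vector $a_\nu\in\mathbb R^d$. We follow a uniformly random path from the root to level $L$, and use the subscript $j$ for its node of level $j$. Put

$$\ell_j(\xi)=u_j+r_j\langle a_j,\xi\rangle,\qquad x_0=u_0,\qquad x_j=u_{j-1}+\langle a_{j-1},z_j-z_{j-1}\rangle .$$

Thus $x_j$ is the value that the parent predicts for $u_j$. Let $\mathcal I$ consist of the intervals $[sm,(s+1)m]\subset[0,L]$, where $s$ is an integer and $m=1,2,4,\dots,L$. The *cost* of the fit for $w$ is

$$\mathcal J=\mathbb E\Big[\sum_{j=0}^Lr_j^{-2}\big(R\|w_j-p_j\|_\Xi^2+\|p_j-\ell_j\|_*^2+(u_j-x_j)^2\big)+|a_0|^2+\sum_{[i,k]\in\mathcal I}|a_k-a_i|^2\Big].$$

Let $Q_0(w)$ be the least cost. This is a positive semidefinite quadratic form with

$$\mathcal D\le Q_0,\qquad Q_0(e)=0,\qquad Q_0(Xa)\le|a|^2,\qquad Q_0(w)\le e^{Cd}|w|^2. \tag{3.7}$$

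**Lemma 7.** *For every normal contraction $\varphi$ and every $w$,*

$$Q_0(\varphi(w))\lesssim(\log d)^2\,Q_0(w).$$

**Proof.** Take a fit for $w$ with cost $\mathcal J$. By continuity we may assume that all $a_\nu\ne0$. Put $a_{-1}=a_0$ and

$$t_j=16r_j^2|a_{j-1}|^2,\qquad h_j=P_{t_j}\varphi'(x_j),\qquad\Gamma_j=\Gamma(x_j,t_j),$$

$$\varepsilon_j=|u_j-x_j|/r_j+|a_j-a_{j-1}|,\qquad\delta_j=\min\{1,\varepsilon_j/|a_j|\}.$$

Then $|h_j|\le1$ and $\mathbb E\sum_j\varepsilon_j^2\lesssim\mathcal J$. Let $\mathbb E_j$ denote expectation conditional on the path up to level $j$. A sequence is *adapted* if its $j$th term depends only on that part of the path.

*Step 1: a summation rule.* Let $U_j\in[0,\log5]$ and $V_j\in[0,4]$ be adapted. Suppose that for $j<L$,

$$V_j/5\le U_j-\mathbb E_jU_{j+1}+C(\delta_j^2+1/L). \tag{3.8}$$

We claim that

$$\mathbb E\max_j|a_j|^2+\mathbb E\sum_j|a_j|^2V_j\lesssim\mathcal J\log d. \tag{3.9}$$

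Put $\lambda_0=|a_0|$. Keep $\lambda_j=\lambda_{j-1}$ if $\lambda_{j-1}/2\le|a_j|\le2\lambda_{j-1}$, and otherwise reset $\lambda_j=|a_j|$. Then $\lambda_j$ is adapted and is within a factor two of $|a_j|$. Count $0$ as a reset time. For consecutive reset times $i<k$ we have $\lambda_k\le2|a_k-a_i|$.

Each such $[i,k]$ is a union of $O(\log L)$ nonoverlapping members of $\mathcal I$, and different $[i,k]$ use different members. Let $\Sigma$ be the sum of $\lambda_k^2$ over the reset times. By the Cauchy–Schwarz inequality, $\mathbb E\Sigma\lesssim\mathcal J\log d$. Also $\max_j|a_j|^2\le4\Sigma$.

Multiply (3.8) by $\lambda_j^2$, take expectations and sum. Between resets the differences $U_j-U_{j+1}$ telescope, so they contribute $O(\mathbb E\Sigma)$. The terms $\lambda_j^2/L$ and the omitted term $j=L$ also contribute $O(\mathbb E\Sigma)$. Finally $\lambda_j^2\delta_j^2\le4\varepsilon_j^2$. This proves (3.9).

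*Step 2: two sequences that satisfy (3.8).* Since $U_j$ and $V_j$ are bounded, (3.8) is automatic when $\delta_j>1/10$. Assume $\delta_j\le1/10$. Then $t_{j+1}=4r_j^2|a_j|^2$ is known at level $j$, and $t_{j+1}\le t_j/2$.

Let $Z:\mathbb R\to[1,5]$ be known at level $j$ and have Lipschitz constant $O(t_{j+1}^{-1/2})$. We claim that

$$\mathbb E_j\log Z(x_{j+1})\le\log P_{t_j-t_{j+1}}Z(x_j)+C(\delta_j^2+1/L). \tag{3.10}$$

Indeed, $x_{j+1}=u_j+\sqrt{12}\,r_j\langle a_j,\omega_j\rangle$. As $\Omega_j$ is good, we may replace the law of $x_{j+1}$ by $\pi=N(u_j,12r_j^2|a_j|^2)$ with error $O(1/L)$.

Compare $\pi$ with $\pi'=N(x_j,t_j-t_{j+1})$. The means differ by $O(\delta_j)$ standard deviations. The ratio of the variances is $1+O(\delta_j)$ and lies in $[1/2,2]$. So the relative entropy $\mathrm{KL}(\pi\|\pi')$ is $O(\delta_j^2)$. Now (3.10) follows from Jensen's inequality in the form

$$\int\log Z\,d\pi\le\log\int Z\,d\pi'+\mathrm{KL}(\pi\|\pi').$$

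First fix $\theta\in\{1,1/2,1/4,\dots\}$ and take $Z=2-\Psi_\theta(\cdot,t_{j+1})$. The Lipschitz bound comes from the outer Gaussian average if $\theta\le1/2$, and from the inner one if $\theta=1$. By the semigroup property,

$$P_{t_j-t_{j+1}}Z(x_j)=2-\Psi_{\theta t_{j+1}/t_j}(x_j,t_j)\le2-\Psi_{\theta/2}(x_j,t_j).$$

Hence (3.8) holds with

$$U_j=\log\big(2-\Psi_\theta(x_j,t_j)\big),\qquad V_j=(\Psi_{\theta/2}-\Psi_\theta)(x_j,t_j).$$

Sum (3.9) over $\theta$ with the weights $\min\{1,\sqrt{R\theta}\}$, whose total is $O(\log d)$. This gives

$$\mathbb E\sum_j|a_j|^2\Gamma_j\lesssim\mathcal J(\log d)^2. \tag{3.11}$$

Next fix $m\in\{1,2,4,\dots,L\}$. Put $\bar h_j=h_{m\lfloor j/m\rfloor}$ and $\bar h_{-1}=h_0$. Define

$$U_j=\log\big(2-h_j^2+(h_j-\bar h_{j-1})^2\big).$$

Apply (3.10) to $Z=2+\bar h_j^2-2\bar h_jP_{t_{j+1}}\varphi'$. We get

$$\mathbb E_jU_{j+1}\le\log\big(2-h_j^2+(h_j-\bar h_j)^2\big)+C(\delta_j^2+1/L).$$

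Thus (3.8) holds with $V_j=(h_j-h_{j-m})^2$ when $j$ is a positive multiple of $m$, and $V_j=0$ otherwise. Summing (3.9) over $m$ gives

$$\mathbb E\sum_{[i,k]\in\mathcal I}|a_k|^2(h_k-h_i)^2\lesssim\mathcal J(\log d)^2. \tag{3.12}$$

*Step 3: a fit for $\varphi(w)$.* With $\alpha_j=\alpha_{x_j,t_j}$, put

$$\tilde p_j=\Pi\varphi(p_j),\qquad\tilde u_j=\alpha_j(u_j),\qquad\tilde a_j=h_ja_j .$$

Then $\tilde\ell_j=\alpha_j(\ell_j)$ and $\tilde x_{j+1}=\alpha_j(x_{j+1})$. We bound the three kinds of terms in the new cost.

For the slopes we have $|\tilde a_0|\le|a_0|$ and

$$|\tilde a_k-\tilde a_i|\le|a_k||h_k-h_i|+|a_k-a_i| .$$

These terms are controlled by (3.12).

For the polynomials, apply Lemma 6 to $p_j$ and the affine function $x_j+r_j\langle a_{j-1},\xi\rangle$. This function is within $Cr_j\varepsilon_j$ of $\ell_j$ in the norm $\|\cdot\|_*$. With $f=(\varphi-\alpha_j)(p_j)$ we have

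$$\tilde p_j-\tilde\ell_j=h_j(p_j-\ell_j)+\Pi f,\qquad\varphi(p_j)-\tilde p_j=f-\Pi f .$$

Since $\Gamma_j\le1$, we also have $t_j\Gamma_j\lesssim r_j^2(|a_j|^2\Gamma_j+\varepsilon_j^2)$. Using (2.2) and $R\eta\le1/L$, we obtain

$$R\|\varphi(w_j)-\tilde p_j\|_\Xi^2+\|\tilde p_j-\tilde\ell_j\|_*^2\lesssim R\|w_j-p_j\|_\Xi^2+\|p_j-\ell_j\|_*^2+r_j^2B_j,$$

where

$$B_j=\varepsilon_j^2+|a_j|^2\Gamma_j+|a_j|^2/L .$$

For the predicted values,

$$\tilde u_{j+1}-\tilde x_{j+1}=h_{j+1}(u_{j+1}-x_{j+1})+P_{t_{j+1}}(\varphi-\alpha_j)(x_{j+1}).$$

The last term is a 2-Lipschitz function of $x_{j+1}$. By Lemma 3 for $\Omega_j$ and Jensen's inequality, its conditional mean square is at most

$$C\,P_{16r_j^2|a_j|^2}\big[(\varphi-\alpha_j)^2\big](u_j)+Cr_j^2|a_j|^2/L .$$

Replacing the Gaussian variable $u_j+4r_j|a_j|g$ by $x_j+\sqrt{t_j}\,g$ changes the $L^2$ norm of $\varphi-\alpha_j$ by $O(r_j\varepsilon_j)$. By (2.5), the displayed quantity is therefore $O(r_j^2B_j)$.

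Finally, (3.9) and (3.11) give $\mathbb E\sum_jB_j\lesssim\mathcal J(\log d)^2$. So the new fit has cost $O(\mathcal J(\log d)^2)$, and we take the infimum over fits for $w$. □

**Theorem 3.** *Let $n$ be large and $C(\log\log n)^2\le K\le n^c$. Then there is an s.p.d. matrix $A$ of order $n$, with at most four nonzero entries per row, $\kappa(A)\le n^C$ and $\tau(A)\le K$, such that every s.p.d. H-matrix $S$ satisfies*

$$\kappa(S^{-1}A)\ge\frac{cK^2\log^2n}{(\log\log n)^3}.$$

*In particular, for no fixed $a$ and $\varepsilon>0$ is $\sigma(A)=O(\tau(A)^a\log^{2-\varepsilon}n)$ valid for all s.p.d. matrices.*

**Proof.** Put $q=(\log d)^2$ and $Q=qQ_0$. By (3.7) and Lemma 7, the conditions (3.6) hold whenever $K\ge C(\log d)^2$. Apply Lemma 5 with $K$ divided by a suitable constant, and use $L\ge d/(2\log d)$ and $d\ge c\log n$. For the last assertion take $K=C(\log\log n)^2$, which gives $\sigma(A)\ge\log^2n$ for large $n$. □

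We return to the multisplitting method. For a positive weighting vector $v$, put $A_v=\operatorname{diag}(v)A\operatorname{diag}(v)$. A symmetric multisplitting iteration has the form

$$x^{m+1}=x^m+G(b-Ax^m),\qquad G=\frac12\sum_k\big(E_kM_k^{-1}+M_k^{-T}E_k\big).$$

For the block multisplittings of $\widehat A$ constructed in [3], Theorem 1 of that paper gives $\rho(I-G\widehat A)<1$. The only property of $\widehat A$ used there is that it is a Stieltjes matrix.

**Corollary 1.** *Let $A$ be s.p.d. of order $n\ge2$.*

(i) *With $\tau_*=\inf_{v>0}\tau(A_v)$,*

$$\tau_*\le\inf_{S\ \mathrm{Stieltjes}}\kappa(S^{-1}A)\le C\tau_*^4\log^2n .$$

(ii) *For every $v>0$ there is a Stieltjes matrix $\widehat A\succeq A$ such that every symmetric $G$ with $\widehat\rho=\rho(I-G\widehat A)<1$ satisfies*

$$\rho(I-GA)\le1-\frac{c(1-\widehat\rho)}{\tau(A_v)^2\log^2(n\kappa(A_v))}.$$

(iii) *Let $A$ be a matrix of Theorem 2. For every Stieltjes matrix $\widehat A$ and every symmetric $G$ with $\rho(I-G\widehat A)\le1/2$,*

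$$\rho(I-GA)\ge1-\frac{C}{\tau(A)^2\log^2n}.$$

**Proof.** A Stieltjes matrix $S$ satisfies $Sv\ge0$ for $v=S^{-1}e>0$. Hence the infimum in (i) equals $\inf_v\sigma(A_v)$, and Theorem 1 applies.

For (ii), choose a Stieltjes matrix with $A\preceq\widehat A\preceq\sigma(A_v)A$. From

$$(1-\widehat\rho)\widehat A^{-1}\preceq G\preceq(1+\widehat\rho)\widehat A^{-1}$$

it follows that the eigenvalues of $GA$ lie in $[(1-\widehat\rho)/\sigma(A_v),\,1+\widehat\rho]$. Now use Theorem 1.

In (iii), the same inequalities for $G$ give $\kappa(GA)\ge\kappa(\widehat A^{-1}A)/3$. Since $\rho(I-GA)\ge1-2/\kappa(GA)$, the assertion follows from Theorem 2. □
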